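# High-Accuracy Distributed Sampling with Nearly Linear Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

When a log-posterior on $\mathbb R^d$ is split across machines, its mode can be found by exchanging a number of vectors that is essentially free of $d$. Known guarantees for drawing a sample from it are much worse. This paper closes the gap up to logarithmic factors. Suppose the global potential is $\mu$-strongly convex and the local Hessians differ by at most $\delta$. We give a protocol with shared randomness that samples within total variation $\varepsilon$ in $\widetilde O(\sqrt{1+\delta/\mu})$ rounds, with $\widetilde O(d)$ bits per machine in each round. The dependence on $1/\varepsilon$, the smoothness and the number of machines is polylogarithmic. This result places no limit on local computation. For $L$-smooth local potentials, a polynomial-time version uses $\widetilde O(\sqrt{L/\mu})$ rounds of the same size. The machines exchange entire trajectories of a diffusion, compressed so that the compression errors add up to the noise that drives it.

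## 1 Introduction

Bayesian analysis often has to combine data held by several institutions or devices. Each of them can evaluate its own likelihood at will, while the links between them are slow. The basic question is how much they must communicate to draw one sample from the joint posterior. The cost of distributed posterior computation is among the open problems collected by Maleki et al. (2026).

Point estimation provides a benchmark. Methods that correct a local loss with the global gradient converge at rates governed by the discrepancy $\delta$ between local Hessians (Shamir et al., 2014; Jordan et al., 2019; Fan, Guo and Wang, 2023). With acceleration, they minimize a $\mu$-strongly convex function in $\widetilde O(\sqrt{1+\delta/\mu})$ rounds of $O(d)$ numbers each (Kovalev et al., 2022). This number of rounds is optimal for a broad structured class of algorithms (Arjevani and Shamir, 2015).

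Distributed samplers are far from this benchmark. One-shot averaging of local draws (Scott et al., 2016) is biased for non-Gaussian posteriors. Multi-round methods include split Gibbs sampling (Vono et al., 2022) and federated Langevin dynamics (Plassier et al., 2023), whose round counts are polynomial in $d$ and $1/\varepsilon$. Liang et al. (2026) improve on them with adaptive Hamiltonian Monte Carlo. Their bound scales as $\varepsilon^{-2/3}$ times the cube root of a heterogeneity parameter.

One can also run a centralized sampler and answer each gradient query by communication. For condition number $\kappa$, high-accuracy samplers make $\widetilde O(\kappa\sqrt d)$ queries (Fan, Yuan and Chen, 2023; Altschuler and Chewi, 2024). Parallel samplers need few rounds, but each round contains polynomially many gradients (Shen and Lee, 2019; Anari et al., 2024). The best dependence on dimension that we know of is due to OpenAI (2026). For every $c>0$, their algorithm makes $O(d^c)$ queries when $\kappa=2$ and $\varepsilon=1/10$, with unrestricted computation. It yields a protocol that sends $O(d^{1+c})$ real numbers.

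In this paper, we develop Noise-Encoded Sampling of Trajectories (NEST), which meets the optimization benchmark in rounds and in bits at once. Each machine communicates $\widetilde O(d\sqrt{1+\delta/\mu})$ bits in total, including the cost of a cold start. The local potentials need not be convex, no third derivatives are assumed, and a nonsmooth convex prior is allowed.

The method has two parts. The first is a distributed simulation of a diffusion, whose cost is only logarithmic in the number of time steps. It applies Picard iteration to paths, as the parallel samplers do, and preconditions it with the gradient-enhanced loss of Shamir et al. (2014), Jordan et al. (2019) and Fan, Guo and Wang (2023). Messages are compressed by channel simulation (Harsha et al., 2010; Braverman and Rao, 2014). Hegazy et al. (2024) have already used Gaussian compression error as the noise of a Langevin step. We instead divide the noise of a whole path among the Picard iterations, at geometrically decreasing scales.

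The second part is a diffusion that mixes at the accelerated rate and can be simulated in this way. Accelerated rates for kinetic dynamics go back to Cao et al. (2023). The idea of pairing the velocity with an optimal transport displacement in an entropy estimate appears in Lu (2026). We prove the estimate that our process needs.

Section 2 describes the algorithm. Section 3 states its guarantees, Section 4 gives statistical applications, and Section 5 discusses limitations. Proofs are in the appendices.

We write $[m]=\{1,\dots,m\}$ and use $|\cdot|$ for the Euclidean norm. A sequence of vectors $\mathbf a=(a_i)$ has norms $|\mathbf a|=(\sum_i|a_i|^2)^{1/2}$ and $\|\mathbf a\|_\infty=\max_i|a_i|$. The standard Gaussian law is $\gamma$. The notation $\widetilde O$ hides polylogarithmic factors in the problem parameters. Unless stated otherwise, $C$ denotes a universal constant.

## 2 The NEST algorithm

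### 2.1 Problem setup

Machine $k\in[m]$ holds a continuously differentiable function $f_k:\mathbb R^d\to\mathbb R$. The target is
$$
\pi\propto e^{-f},\qquad f=\frac1m\sum_{k=1}^m f_k .
$$
A server holds a surrogate $f_0$ and must output the sample. Typically the server is the first machine and $f_0=f_1$. The surrogate is called *public* if all parties know it, for instance if $f_0=0$.

In one round, every machine sends a bit string to the server, which then broadcasts a bit string. All parties know the parameters in Section 3.1 and share random variables that are independent of the data. In the algorithms and proofs, coordinates are scaled so that $\delta+\mu=1$.

The algorithm has an integer precision parameter $\ell$ and a budget $B$. We put $p=e^{-\ell}$. Each real number sent by a machine is clipped to $[-1/p,1/p]$ and rounded to a multiple of $p$, so it takes $O(\ell)$ bits. To *average* local vectors, the machines send them in this format and the server broadcasts their sum.

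### 2.2 An anchored diffusion

We use the Gaussian augmentation familiar from proximal sampling (Lee et al., 2021):
$$
U(x,y)=f(x)+\tfrac12|x-y|^2,\qquad \nu_*\propto e^{-U}.
$$
The $x$-marginal of $\nu_*$ is $\pi$. Give the anchor $y$ a velocity $w$, and consider
$$
\begin{aligned}
dX&=[W+Y-X-\nabla f(X)]\,dt+\sqrt2\,d\mathcal B_t,\\
dY&=W\,dt,\qquad dW=-\nabla f(X)\,dt,
\end{aligned}\tag{2.1}
$$
where $\mathcal B$ is a Brownian motion. This process is the sum of two motions. One is Langevin diffusion in $x$ for the potential $U$. The other is a Hamiltonian flow that translates $x$ and $y$ together. Both preserve $\Pi=\nu_*\otimes\gamma$. As in randomized Hamiltonian Monte Carlo (Bou-Rabee and Sanz-Serna, 2017), we redraw $W$ at exponential times.

Consider a time window of length $h\le1/12$ with initial state $(x_0,y_0,w_0)$. Divide it into $N=\lceil1/p\rceil$ steps of size $\Delta=h/N$. For a potential $u$ and a path $\mathbf x=(x_1,\dots,x_N)$, define, for $0\le i<N$,
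$$
\begin{aligned}
w_{i+1}&=w_i-\Delta\nabla u(x_i),\qquad y_{i+1}=y_i+\Delta w_i,\\
\Psi_u(\mathbf x)_i&=\frac{x_{i+1}-x_i-\Delta[w_i+y_i-x_i-\nabla u(x_i)]}{\sqrt{2\Delta}}.
\end{aligned}\tag{2.2}
$$
Thus $\Psi_u(\mathbf x)$ is the noise under which the Euler scheme follows $\mathbf x$. The map $\Psi_u$ is a triangular bijection of $\mathbb R^{Nd}$. Its Jacobian determinant is constant and does not depend on $u$.

Write $\Psi_k=\Psi_{f_k}$ and $\Psi=\Psi_f$. The *Euler path* is $\Psi^{-1}(\boldsymbol\xi)$ for a standard Gaussian $\boldsymbol\xi$.

With $\nabla u(\mathbf x)=(\nabla u(x_i))_{0\le i<N}$, we have $\Psi_u(\mathbf x)=\mathbf b(\mathbf x)+\mathcal A\nabla u(\mathbf x)$. Here $\mathbf b$ is an affine map that does not depend on $u$, and
$$
(\mathcal A\mathbf a)_i=\sqrt{\Delta/2}\,\Big[a_i+\Delta\sum_{j<i}a_j+\Delta^2\sum_{j<i}(i-1-j)a_j\Big].
$$
Since $1+h+h^2\le\sqrt2$,
$$
|\mathcal A\mathbf a|\le\sqrt h\,\|\mathbf a\|_\infty .\tag{2.3}
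$$

### 2.3 Transmitting random paths

A path has far more than $d$ coordinates. The costs of the next two procedures do not depend on that number. Every call uses fresh shared randomness.

**Broadcast.** The server holds a positive density $q_0$, and machine $k$ holds a positive density $q_k$. They share a unit-intensity Poisson process of points $(\mathbf x,t)\in\mathbb R^{Nd}\times\mathbb R_+$. Each point has an independent uniform label of $\lceil2B^2+6\ell\rceil$ bits. The server selects the point minimizing $t/q_0(\mathbf x)$ and announces its label. Among the points with that label, machine $k$ selects the one minimizing $t/q_k(\mathbf x)$. This is correlated sampling in the Poisson form of Li and Anantharam (2021).

**Aggregate.** The server holds $\mathbf u_0$, and machine $k$ holds $\mathbf u_k$. The goal is a common draw from $\mathcal N(\mathbf r,\sigma^2I)$, where $\mathbf r=\mathbf u_0-\frac1m\sum_{k=1}^m\mathbf u_k$.

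Let $M=\lceil4\ell B^2\rceil$. The parties share standard Gaussian vectors $\mathbf Z_{ab}$ for $a\in[M]$ and $b\in[6\ell]$. Machine $k$ sends all the numbers $\langle\mathbf u_k,\mathbf Z_{ab}\rangle/(\sigma\sqrt M)$. Using them, the server accepts each $\mathbf Z_{ab}$ independently with probability
$$
\min\Big\{1,\ \exp\Big(\frac{\langle\mathbf r,\mathbf Z_{ab}\rangle}{\sigma\sqrt M}-1\Big)\Big\}.
$$
For each $a$ it announces the first accepted index $b(a)$, or $1$ if there is none. Everyone outputs $\sigma M^{-1/2}\sum_a\mathbf Z_{a,b(a)}$.

### 2.4 Gradient-enhanced simulation

We solve $\Psi(\mathbf x)=\boldsymbol\xi$ iteratively, with $\Psi_0$ as a preconditioner. No party draws $\boldsymbol\xi$. It is assembled from the errors of the two procedures.

> **Algorithm 1. Simulation of one window**
>
> **Input:** a common state $(x_0,y_0,w_0)$ and a length $h$. Set $J=15\ell$ and $\sigma_j^2=2^{-j-2}$.
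>
> 1. Average the vectors $\nabla f_k(x_0)$ to get $\widehat g$. Set $\mathbf x^0=(x_0,\dots,x_0)$ and $\mathbf c^0=-\mathbf b(\mathbf x^0)-\mathcal A(\widehat g,\dots,\widehat g)$.
> 2. For $j=0,\dots,J-1$:
>    - Obtain $\mathbf x^{j+1}$ from Broadcast, with $q_k(\mathbf x)\propto\exp\{-|\Psi_k(\mathbf x)-\Psi_k(\mathbf x^j)-\mathbf c^j|^2/(2\sigma_j^2)\}$ for $0\le k\le m$.
>    - Obtain $\mathbf c^{j+1}$ from Aggregate, with $\sigma=\sigma_j$ and $\mathbf u_k=\mathcal A[\nabla f_k(\mathbf x^{j+1})-\nabla f_k(\mathbf x^j)]$ for $0\le k\le m$.
> 3. Set $\mathbf x=\mathbf x^J+p^3\boldsymbol\zeta$, for a shared standard Gaussian $\boldsymbol\zeta$.
> 4. Average the vectors $\Delta\sum_{i<N}\nabla f_k(x_i)$ and $\Delta^2\sum_{i<N}(N-1-i)\nabla f_k(x_i)$. Use them to evaluate $(y_N,w_N)$ in (2.2) for $u=f$.
>
> **Output:** the path $\mathbf x$ and the state $(x_N,y_N,w_N)$.

> **Algorithm 2. NEST**
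>
> **Input:** an initial point $x_{\rm in}$. Set $n=26\ell$. All draws below are shared.
>
> 1. Draw independent exponential times $\tau_1,\dots,\tau_n$ of rate $\sqrt\mu$. If $\min_i\tau_i<p$ or $\sum_i\tau_i>2n/\sqrt\mu$, return $x_{\rm in}$.
> 2. Draw $x\sim\mathcal N(x_{\rm in},I/(2L))$ and $y\sim\mathcal N(x,I)$.
> 3. For $i\in[n]$, redraw $w\sim\gamma$. Advance $(x,y,w)$ by time $\tau_i$, applying Algorithm 1 to $\lceil12\tau_i\rceil$ equal windows.
>
> **Output:** the final $x$.

## 3 Communication analysis

### 3.1 Guarantees for the NEST algorithm

**Assumption 3.1 (Strong convexity).** The function $f$ is $\mu$-strongly convex, and $\nabla f$ is $L$-Lipschitz.

**Assumption 3.2 (Similarity).** For every $k\in[m]$, the map $\nabla f_k-\nabla f_0$ is $\delta$-Lipschitz.

**Assumption 3.3 (Initialization).** The point $x_{\rm in}$ satisfies $\max_{k\in[m]}|\nabla f_k(x_{\rm in})|\le G\sqrt{\delta+\mu}$ and $f(x_{\rm in})-\min f\le\Gamma$.

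If $\|\nabla^2f_k-\nabla^2f\|\le\delta/2$ for all $k$, then Assumption 3.2 holds with $f_0=f_1$. For $\varepsilon\in(0,1/2]$, define
$$
\kappa=\frac{L+\delta}{\mu},\qquad \Lambda=\log\frac{md\kappa(2+G+\Gamma)}{\varepsilon}.
$$
We set
$$
\ell=\lceil C_0\Lambda\rceil,\qquad H=2\Gamma+\tfrac d2\log(2\kappa),\qquad R^2=4(H+d+\ell),\qquad B=C_1R,
$$
where $C_1$ and then $C_0$ are sufficiently large universal constants.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold.*

*(a) The output of Algorithm 2 is within total variation $\varepsilon$ of $\pi$.*

*(b) Every execution has $O(\sqrt{1+\delta/\mu}\,\Lambda^2)$ rounds. In each round, each machine sends and receives $O((d\Lambda+\Gamma)\Lambda^3)$ bits.*

*(c) If $f_0$ is public, the same guarantees hold with a number of gradient evaluations, random draws and real arithmetic operations that is polynomial in $m,d,\kappa,G,\Gamma$ and $1/\varepsilon$.*

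The linear dependence on $\Gamma$ is removed by lowering the temperature in stages.

**Corollary 3.1.** *Under Assumptions 3.1–3.3, one can sample within total variation $\varepsilon$ of $\pi$ in $O(\sqrt{1+\delta/\mu}\,\Lambda^3)$ rounds, with $O(d\Lambda^4)$ bits per machine in each round. The computation is polynomial when $f_0$ is public.*

Taking $f_0=0$ and $\delta=L$ gives a statement with no similarity assumption.

**Corollary 3.2.** *Suppose that $f$ is $\mu$-strongly convex and every $\nabla f_k$ is $L$-Lipschitz. Then $\widetilde O(\sqrt{L/\mu})$ rounds of $\widetilde O(d)$ bits suffice, with polynomial computation in the sense of Theorem 3.1(c).*

The dependence on $d$ is optimal up to logarithms. Take $m=2$, $f_0=f_1=|x|^2/2$ and $f_2=f_1-2\langle\theta,x\rangle$, with $\theta$ uniform on $\{\pm1\}^d$. A draw within total variation $1/10$ of $\pi=\mathcal N(\theta,I)$ predicts each $\theta_i$ with probability at least $0.74$. Fano's inequality then forces $\Omega(d)$ bits.

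The dependence on $\delta/\mu$ is that of accelerated optimization. Sampling from $e^{-\beta f}$ for large $\beta$ minimizes $f$ and leaves $\delta/\mu$ unchanged. A smaller exponent in Corollary 3.1 would therefore improve distributed optimization too.

### 3.2 Mixing and simulation

Theorem 3.1 rests on two results. Recall that $\delta+\mu=1$, so $\mu\le1$.

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $\nu$ have a bounded density relative to $\nu_*$. Start (2.1) from $\nu\otimes\gamma$, and let $\nu'$ be the law of $(X,Y)$ at an independent exponential time of rate $\sqrt\mu$. Then*
$$
\mathrm{KL}(\nu'\|\nu_*)\le\tfrac{12}{13}\,\mathrm{KL}(\nu\|\nu_*).
$$

Let $\mathrm{prox}(y)=\arg\min_xU(x,y)$. Call a state $(x,y,w)$ *regular* if $|w|$, $|x-y|$ and $|x-\mathrm{prox}(y)|$ are all at most $2R$.

From now on, $\mathrm{poly}$ denotes a quantity bounded by $C(\ell e^\Lambda)^C$, with $C$ independent of $C_0$. Taking $C_0$ large makes $\mathrm{poly}\cdot\sqrt p\le\varepsilon$.

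**Theorem 3.3.** *Let Assumptions 3.1–3.3 hold. Run Algorithm 1 from a regular state with $h\in[p,1/12]$. It can be coupled with an Euler path so that, except with probability $\mathrm{poly}\cdot p$, every party outputs that path and no number is clipped.*

The reason is that the $j$th correction and the $j$th noise level shrink at the same rate. Their ratio stays $O(R)$, so each iteration costs $\widetilde O(R^2)$ bits however small the correction is.

## 4 Statistical applications

Since $L$ enters only through logarithms, nonsmooth priors such as that of the Bayesian lasso are covered.

**Corollary 4.1.** *Let Assumptions 3.1–3.3 hold, and let $P$ be a convex $K$-Lipschitz function known to all parties. One can sample within total variation $\varepsilon$ of the law proportional to $e^{-f-P}$ in $\widetilde O(\sqrt{1+\delta/\mu})$ rounds of $\widetilde O(d)$ bits. The dependence on $K^2/\mu$ is polylogarithmic.*

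Next consider logistic regression with $n_0$ observations $(a_i,z_i)$ on each machine. Assume that the $a_i$ are i.i.d., $|a_i|\le1$ and $z_i\in\{0,1\}$. With $\psi(t)=\log(1+e^t)$, the posterior potential under a Gaussian prior is
$$
f(x)=\sum_{i=1}^{mn_0}\big[\psi(a_i^\top x)-z_i\,a_i^\top x\big]+\frac{mn_0\lambda}{2}|x|^2 .
$$

**Corollary 4.2.** *With probability at least $1-\eta$ over the data, this posterior can be sampled within total variation $\varepsilon$ in*
$$
\widetilde O\bigg(1+\frac1{\sqrt\lambda}\Big(\frac{d+\log(m/\eta)}{n_0}\Big)^{1/4}\bigg)
$$
*rounds of $\widetilde O(d)$ bits.*

Once $n_0\gtrsim d/\lambda^2$, each machine communicates $\widetilde O(d)$ bits in total. The error is measured against the posterior itself, with no Gaussian approximation.

## 5 Discussions

Up to logarithms, a strongly log-concave posterior can be sampled with the communication that the best known methods use to find its mode. Several questions remain. First, Broadcast searches a very large list, so with a private surrogate our bound concerns communication only. Second, the computation with a public surrogate is polynomial in $1/\varepsilon$ rather than in its logarithm, and the protocol uses much shared randomness. Third, we have not proved a lower bound in $\delta/\mu$ for unrestricted protocols. Finally, the logarithmic factors have not been optimized.

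## Appendix A. Proofs

After scaling, we replace $L$ by $L+\delta$ in the bounds, so that $1\le L\le\kappa$ and $1/\mu\le\kappa$. Put $g=f-f_0$. Then $\nabla g$ is 1-Lipschitz, $\nabla f_0$ is $2L$-Lipschitz, and each $\nabla f_k$ is $3L$-Lipschitz. Every window in Algorithm 2 has $h\in[p,1/12]$, and hence $p^2/2\le\Delta\le p$.

### A.1 Proof of Theorem 3.1

We use Theorems 3.2 and 3.3, which are proved below.

**The exact process.** Run (2.1) with the initialization and velocity draws of Algorithm 2. Smoothness gives
$$
f(x)\le\min f+2\Gamma+L|x-x_{\rm in}|^2 .
$$
Strong convexity gives $\int e^{-(f-\min f)}\le\int e^{-\mu|x|^2/2}$. Hence the initial law is at most $e^H\nu_*$. By Theorem 3.2, the final relative entropy is at most $H(12/13)^{26\ell}\le Hp^2$. The final $X$ is thus within total variation $Rp$ of $\pi$.

Step 1 of Algorithm 2 stops early with probability at most $np+(2/e)^n$. Fix times $\tau_i$ for which it does not. Their sum is $t_*\le2n/\sqrt\mu$, and there are $n_*\le25n/\sqrt\mu$ windows. It remains to compare the algorithm with the exact process for these times.

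Invariance shows that the law of $(X_t,Y_t,W_t)$ is at most $e^H\Pi$ for every $t$. Let $V$ be any of $W_t$, $X_t-Y_t$ and $X_t-\mathrm{prox}(Y_t)$. Lemma B.4(a) gives $\mathbb Ee^{|V|^2/4}\le e^H2^{d/2}$, so
$$
\mathbb P(|V|>R)\le p,\qquad \mathbb E|V|^2\le R^2.\tag{A.1}
$$
Since $\nabla f(\mathrm{prox}(y))=y-\mathrm{prox}(y)$, both $\nabla f(X_t)$ and the drift of $X_t$ have $L^2$ norm at most $CLR$.

**Discretization.** Define the *reference chain* as follows. It follows an Euler path in each window and updates $(y,w)$ by Step 4 of Algorithm 1, with rounding but no clipping.

Let $\underline t$ be the last grid time not exceeding $t$. Let $(\widehat y_t,\widehat w_t)$ be the values at time $\underline t$ obtained by applying these same updates of $(y,w)$ to the grid values of the exact process $X$. We have
$$
\begin{aligned}
\|X_t-X_{\underline t}\|_{L^2}&\le CLRp+\sqrt{2dp},\\
\|W_t-\widehat w_t\|_{L^2}&\le t_*L\sup_s\|X_s-X_{\underline s}\|_{L^2}+CLRp+n_*p\sqrt d,\\
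\|Y_t-\widehat y_t\|_{L^2}&\le t_*\sup_s\|W_s-\widehat w_s\|_{L^2}+Rp+n_*p\sqrt d .
\end{aligned}\tag{A.2}
$$
In each of the last two lines, the terms come from the completed steps, the incomplete step and rounding, respectively. All three bounds are $\mathrm{poly}\cdot\sqrt p$.

The reference chain consists of the grid values of the process with noise $\sqrt2\,d\mathcal B$ and drift $\widehat w_t+\widehat y_t-X_{\underline t}-\nabla f(X_{\underline t})$. By Girsanov's theorem, the relative entropy of the exact process with respect to this one is at most a quarter of the expected integrated squared drift difference. By (A.2), this is $\mathrm{poly}\cdot p$. The two path laws, taken jointly with the initial and velocity draws, are therefore within total variation $\mathrm{poly}\cdot\sqrt p$.

The map $\mathrm{prox}$ is 1-Lipschitz. By (A.1), (A.2) and Chebyshev's inequality, $(X_t,\widehat y_t,\widehat w_t)$ is regular at the start of every window, except with probability $\mathrm{poly}\cdot p$. The same then holds for the reference chain, except with probability $\mathrm{poly}\cdot\sqrt p$.

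**Conclusion.** Theorem 3.3 couples the algorithm with the reference chain, one window at a time, until the first irregular state. All errors together amount to $\mathrm{poly}\cdot\sqrt p\le\varepsilon$. This proves (a).

There are $O(\ell/\sqrt\mu)$ windows of $O(\ell)$ rounds each. The longest messages are those of Aggregate, which have $O(M\ell^2)=O(R^2\ell^3)$ bits. Since $R^2=O(d\Lambda+\Gamma)$, this proves (b).

If $f_0$ is public, replace Broadcast by solving $\Psi_0(\mathbf x)=\Psi_0(\mathbf x^j)+\mathbf c^j+\sigma_j\boldsymbol\zeta_j$ for a shared Gaussian $\boldsymbol\zeta_j$. This explicit $N$-step recursion gives every party the same exact draw from $q_0$. All other steps take time polynomial in $m,d,N,M$ and $\ell$. This proves (c). ∎

### A.2 Proof of Corollary 3.1

Let $i_*=\lceil\log_2(1+\Gamma)\rceil$, $\beta_i=2^{i-i_*}$ and $\varepsilon'=\varepsilon/(2i_*+2)$. For $i=0,\dots,i_*$, apply Theorem 3.1 with accuracy $\varepsilon'$ to the functions $\beta_if_0,\dots,\beta_if_m$, starting from the previous output. The ratios $\delta/\mu$ and $\kappa$ do not change, and the first initial gap is at most 1.

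The proof of Theorem 3.1 shows that, except with probability $\varepsilon'$, all parties hold the same exact draw. By Lemma B.4(b), the next initial gap is then at most $4d+4\log(1/\varepsilon')=O(d\Lambda)$, except with further probability $\varepsilon'$.

Strong convexity bounds the distance from the new starting point to the minimizer, and hence to $x_{\rm in}$. So Assumption 3.3 holds at the next stage with a value of $G$ polynomial in $e^\Lambda$. There are $O(\Lambda)$ stages, and their errors sum to at most $\varepsilon$. ∎

### A.3 Proof of Theorem 3.2

In this proof only, $c$ and $C$ may depend on $f$, $d$ and $\nu$. Replacing $\nu$ by $(1-a)\nu+a\nu_*$ and letting $a\to0$ at the end, we may assume $c\nu_*\le\nu\le C\nu_*$.

Let $\rho_t$ be the law of the process at time $t$, and let $\rho=\int_0^\infty\sqrt\mu e^{-\sqrt\mu t}\rho_t\,dt$. Both lie between $c\Pi$ and $C\Pi$. Expectations without a time index are taken under $\rho$. Set
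$$
K_0=\mathrm{KL}(\nu\|\nu_*),\qquad K'=\mathrm{KL}(\nu'\|\nu_*),\qquad K_w=\mathrm{KL}(\rho\|\Pi)-K' .
$$
The chain rule and convexity give $\mathbb E\,\mathrm{KL}(\mathrm{Law}(W\mid Y)\|\gamma)\le K_w$.

**Step 1: dissipation.** Define the partial Fisher information
$$
\mathcal I(\rho)=\sup_{v\in C_c^\infty(\mathbb R^{2d};\mathbb R^d)}\mathbb E_\rho\big[2\langle\nabla_xU,v\rangle-2\,\mathrm{div}_xv-|v|^2\big].
$$
Like relative entropy, it is convex and weakly lower semicontinuous.

Approximate (2.1) by alternating its Langevin and Hamiltonian motions over short intervals. The Hamiltonian flow preserves entropy relative to $\Pi$. By the classical dissipation identity, applied conditionally on $(y,w)$, the Langevin motion decreases it at rate at least $\mathcal I$. The scheme converges in law to (2.1), since the drifts are Lipschitz and the noise is additive. Lower semicontinuity and Fatou's lemma give
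$$
\mathrm{KL}(\rho_t\|\Pi)+\int_0^t\mathcal I(\rho_s)\,ds\le K_0 .
$$
Averaging over $t$ and using convexity,
$$
K'+K_w+\mathcal I(\rho)/\sqrt\mu\le K_0.\tag{A.3}
$$

Let $\rho_y$ and $\pi_y$ be the conditional densities of $X$ given $Y=y$ under $\rho$ and $\Pi$. Since $\mathcal I(\rho)<\infty$, the Riesz representation theorem shows that the weak score $s=\nabla_x\log\rho_y+\nabla_xU$ exists and that $\mathbb E|s|^2=\mathcal I(\rho)$.

**Step 2: transport.** Put $F(y)=-\log\int e^{-U(x,y)}dx$. We claim that for almost every $y$ and every $v\in\mathbb R^d$,
$$
F(y+v)\ge F(y)+\mathrm{KL}(\rho_y\|\pi_y)+\langle\mathbb E[\nabla f(X)\mid y],v\rangle-\tfrac12\mathbb E[|s|^2\mid y].\tag{A.4}
$$

To see this, let $q$ be $\pi_{y+v}$ translated by $-v$. Couple $X\sim\rho_y$ and $X'\sim q$ optimally for the quadratic cost. Then
$$
F(y+v)=\mathbb E\big[f(X'+v)+\tfrac12|X'-y|^2\big]+\int q\log q .
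$$
For densities with finite entropy and second moments, the first of which has finite Fisher information, displacement convexity gives
$$
\int q\log q\ge\int\rho_y\log\rho_y+\mathbb E\langle\nabla\log\rho_y(X),X'-X\rangle
$$
(Ambrosio et al., 2008, Sections 10.1 and 10.4). Apply this inequality, bound $f(X'+v)$ below by its tangent at $X$, and expand the square around $X$. The result is (A.4) with its last term replaced by
$$
\mathbb E\big[\langle s,X'-X\rangle+\tfrac12|X'-X|^2\big]\ge-\tfrac12\mathbb E[|s|^2\mid y].
$$
This proves the claim.

Let $T$ be the Brenier map from the $y$-marginal $\rho^Y$ to $\Pi^Y\propto e^{-F}$. It is the gradient of a convex function. Its distributional derivative is a positive semidefinite matrix measure, whose absolutely continuous part $A$ satisfies
$$
\rho^Y(y)=\Pi^Y(T(y))\det A(y)
$$
almost everywhere (Brenier, 1991; McCann, 1997). Thus $\log(\rho^Y/\Pi^Y)=F-F\circ T+\log\det A$.

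Set $\varphi(y)=y-T(y)$, apply (A.4) with $v=-\varphi(y)$, and integrate. The chain rule for relative entropy yields
$$
K'\le\mathbb E\langle\nabla f(X),\varphi(Y)\rangle+\mathbb E\log\det A(Y)+\tfrac12\mathcal I(\rho).\tag{A.5}
$$

**Step 3: the force term.** We first check that $T$ grows at most linearly. Consider the points $y'$ within distance 1 of $y$ such that $y'-y$ makes an angle of at most $60^\circ$ with $T(y)$. Monotonicity gives $|T(y')|\ge|T(y)|/2$ on this set. Its $\rho^Y$-mass is at least $ce^{-C|y|^2}$, and its image has $\Pi^Y$-mass at most $Ce^{-c|T(y)|^2}$. Hence $|T(y)|\le C(1+|y|)$.

Let $T_a=T*\chi_a$ for a smooth compactly supported mollifier $\chi_a$, and put $\varphi_a=\mathrm{id}-T_a$. Both $\varphi_a$ and its derivative grow at most linearly. Along (2.1),
$$
\frac d{dt}\langle W_t,\varphi_a(Y_t)\rangle=W_t^\top\nabla\varphi_a(Y_t)W_t-\langle\nabla f(X_t),\varphi_a(Y_t)\rangle .
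$$
Take expectations and integrate against $\sqrt\mu e^{-\sqrt\mu t}$. The initial term vanishes because $W_0$ is centered and independent of $Y_0$. Therefore
$$
\mathbb E\langle\nabla f(X),\varphi_a(Y)\rangle=\mathbb E|W|^2-\mathbb E\,W^\top\nabla T_a(Y)W-\sqrt\mu\,\mathbb E\langle W,\varphi_a(Y)\rangle .
$$
We have $\nabla T_a\succeq A*\chi_a\succeq0$, and $A*\chi_a\to A$ almost everywhere as $a\to0$. Apply Fatou's lemma to the term containing $\nabla T_a$ and dominated convergence to the others. With (A.5), this gives
$$
K'\le\mathbb E\big[|W|^2-W^\top AW+\log\det A\big]-\sqrt\mu\,\mathbb E\langle W,\varphi(Y)\rangle+\tfrac12\mathcal I(\rho).\tag{A.6}
$$

**Step 4: conclusion.** The bracket in (A.6) is twice the log density ratio of $\mathcal N(0,A(Y)^{-1})$ to $\gamma$, evaluated at $W$. By Gibbs' inequality given $Y$, its mean is at most $2K_w$. Comparing with a translated Gaussian in the same way gives $\mathbb E|\mathbb E[W\mid Y]|^2\le2K_w$.

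The law $\Pi^Y=\pi*\gamma$ is $\mu/(1+\mu)$-strongly log-concave. Talagrand's inequality (Otto and Villani, 2000) therefore gives $\mathbb E|\varphi(Y)|^2\le4K'/\mu$. By Cauchy–Schwarz,
$$
K'\le2K_w+\sqrt{8K_wK'}+\tfrac12\mathcal I(\rho)\le6K_w+\tfrac12K'+\tfrac12\mathcal I(\rho).
$$
Using (A.3) and $\mu\le1$, we conclude that $K'\le12K_w+\mathcal I(\rho)\le12(K_0-K')$. ∎

### A.4 Proof of Theorem 3.3

**Step 1: an ideal execution.** Suppose that nothing is clipped and that Broadcast and Aggregate return common draws from exactly their intended laws. Then there are independent standard Gaussians $\boldsymbol\zeta_j,\boldsymbol\zeta_j'$, each independent of everything generated before it, such that
$$
\begin{aligned}
\Psi_0(\mathbf x^{j+1})-\Psi_0(\mathbf x^j)&=\mathbf c^j+\sigma_j\boldsymbol\zeta_j,\\
\mathbf c^{j+1}&=\mathbf r^{j+1}+\sigma_j\boldsymbol\zeta_j',\qquad
\mathbf r^{j+1}=\mathcal A[\nabla g(\mathbf x^j)-\nabla g(\mathbf x^{j+1})].
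\end{aligned}
$$
Since $\Psi=\Psi_0+\mathcal A\nabla g$, the vector $\Psi(\mathbf x^j)+\mathbf c^j$ increases by exactly $\sigma_j(\boldsymbol\zeta_j+\boldsymbol\zeta_j')$ in iteration $j$. Consequently,
$$
\Psi(\mathbf x^J)+\mathbf c^J=\boldsymbol\xi^0+\sum_{j<J}\sigma_j(\boldsymbol\zeta_j+\boldsymbol\zeta_j').\tag{A.7}
$$
Here $\boldsymbol\xi^0=\Psi(\mathbf x^0)+\mathbf c^0$ is deterministic and comes from rounding $\widehat g$, so $|\boldsymbol\xi^0|\le p\sqrt d$. The sum is Gaussian with covariance $(1-2^{-J})I$.

**Step 2: contraction.** Put $D_j=\|\mathbf x^{j+1}-\mathbf x^j\|_\infty$. The first iterate solves $\Psi_u(\mathbf x^1)=\sigma_0\boldsymbol\zeta_0$ for the gradient-enhanced potential
$$
u(x)=f_0(x)+\langle\widehat g-\nabla f_0(x_0),x\rangle .
$$
Let $x^\circ=\mathrm{prox}(y_0)$. By regularity,
$$
|\nabla u(x^\circ)|\le|y_0-x^\circ|+|x_0-x^\circ|+p\sqrt d\le7R .
$$
The constant path at $x^\circ$, started from the state $(x^\circ,x^\circ,0)$, has noise vector $\mathcal A(\nabla u(x^\circ),\dots,\nabla u(x^\circ))$. Comparing $\mathbf x^1$ with this path by Lemma B.1 gives $D_0\le CR$ with probability at least $1-p$.

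For $j\ge1$, we have
$$
\Psi_0(\mathbf x^{j+1})-\Psi_0(\mathbf x^j)=\mathbf r^j+\sigma_{j-1}\boldsymbol\zeta'_{j-1}+\sigma_j\boldsymbol\zeta_j .
$$
The noise has covariance $3\sigma_j^2I$ and is independent of $(\mathbf x^j,\mathbf r^j)$. Also, $|\mathbf r^j|\le\sqrt hD_{j-1}$ by (2.3). Lemma B.1 gives, with probability at least $1-p$,
$$
D_j\le3hD_{j-1}+3\sqrt{3h}\,\sigma_jR\le\tfrac14D_{j-1}+\tfrac32\sigma_jR .
$$
Recall that $\sigma_{j-1}=\sqrt2\sigma_j$. By induction, for $C_1$ large the event
$$
E=\{D_j\le B\sigma_j\text{ for all }j<J\}
$$
has probability at least $1-Jp$.

**Step 3: law of the ideal output.** Add an independent $\mathcal N(0,2^{-J}I)$ vector to the right side of (A.7), and call the result $\boldsymbol\xi\sim\mathcal N(\boldsymbol\xi^0,I)$. The law of $\Psi^{-1}(\boldsymbol\xi)$ is within total variation $p\sqrt d$ of that of an Euler path $\mathbf x^*$.

We have $\mathbb E[|\boldsymbol\xi-\Psi(\mathbf x^J)|;E]\le C2^{-J/2}(R+\sqrt{Nd})$ and $2^{-J/2}\le p^5$. Lemma B.1 with $\sigma=0$ therefore gives
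$$
\mathbb E\big[|\mathbf x^J-\Psi^{-1}(\boldsymbol\xi)|;E\big]\le Cp^5NR\le CRp^4 .
$$
Two Gaussians with covariance $p^6I$ whose means differ by $\mathbf v$ are within total variation $|\mathbf v|/p^3$. Hence the laws of $\mathbf x^J+p^3\boldsymbol\zeta$ and $\mathbf x^*+p^3\boldsymbol\zeta$ are within $\mathrm{poly}\cdot p$.

To remove the last perturbation, fix $\mathbf v$ and put $\mathbf e=\Psi(\mathbf x^*+\mathbf v)-\Psi(\mathbf x^*)$. By (2.2) and (2.3),
$$
|\mathbf e|\le(\sqrt{2/\Delta}+L)|\mathbf v|\le3|\mathbf v|/p .
$$
The block $e_i$ depends only on the blocks of $\Psi(\mathbf x^*)$ before the $i$th, so $\mathbb E\langle\mathbf e,\Psi(\mathbf x^*)\rangle=0$. It follows that
$$
\mathrm{KL}\big(\mathrm{Law}(\mathbf x^*)\,\|\,\mathrm{Law}(\mathbf x^*-\mathbf v)\big)=\tfrac12\mathbb E|\mathbf e|^2 .
$$
Apply Pinsker's inequality and average over $\mathbf v=-p^3\boldsymbol\zeta$. The perturbation costs at most $Cp^2\sqrt{Nd}$ in total variation. Thus the ideal output is within $\mathrm{poly}\cdot p$ of an Euler path.

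**Step 4: the actual execution.** Couple the actual and ideal executions call by call. The probability that they ever differ is at most the sum of the conditional failure probabilities, averaged over the ideal execution.

In the $j$th call to Broadcast, all the densities $q_k$ have the same normalizing constant. Hence
$$
\log\frac{q_0}{q_k}(\mathbf x^{j+1})=\langle\mathbf e,\boldsymbol\zeta_j\rangle+\tfrac12|\mathbf e|^2,
$$
where now
$$
\mathbf e=\sigma_j^{-1}\mathcal A\big[\nabla(f_k-f_0)(\mathbf x^{j+1})-\nabla(f_k-f_0)(\mathbf x^j)\big].
$$
Given the past, $e_i$ depends only on the blocks of $\boldsymbol\zeta_j$ before the $i$th. So $\exp(\langle\mathbf e,\boldsymbol\zeta_j\rangle-|\mathbf e|^2/2)$ has mean one. By Markov's inequality, the log ratio exceeds $|\mathbf e|^2+\ell$ with probability at most $p$. On $E$, Assumption 3.2 and (2.3) give $|\mathbf e|\le B$. By Lemma B.2, this call fails with probability $\mathrm{poly}\cdot p$.

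The condition $D_j\le B\sigma_j$ is determined before the $j$th call to Aggregate. It implies $|\mathbf r^{j+1}|\le B\sigma_j$ and $|\mathbf u_k|\le3LB\sigma_j\le\sigma_j/\sqrt p$. By Lemma B.3, this call also fails with probability $\mathrm{poly}\cdot p$.

It remains to rule out clipping in Steps 1 and 4 of Algorithm 1. Regularity and strong convexity give $|x_0-x_{\rm in}|\le2R+(4R+G)/\mu$. On $E$, the output path stays within $2B+1$ of $x_0$ unless $|p^3\boldsymbol\zeta|>1$, which has probability at most $p$. The local gradients along it then have norm at most $\mathrm{poly}\le1/p$. ∎

### A.5 Proof of Corollary 4.1

Let $P_t$ be the Moreau envelope of $P$ with parameter $t=\varepsilon/K^2$. It is convex and $K$-Lipschitz, its gradient is $1/t$-Lipschitz, and $0\le P-P_t\le\varepsilon/2$. Replacing $P$ by $P_t$ changes the target by at most $\varepsilon/2$ in total variation.

Add $P_t$ to each of $f_0,\dots,f_m$. This leaves $\delta$ and $\mu$ unchanged, and increases $\kappa$, $G$ and $\Gamma$ only polynomially. Apply Corollary 3.1 with accuracy $\varepsilon/2$. ∎

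### A.6 Proof of Corollary 4.2

Let $f_k$ be $m$ times the negative log-likelihood on machine $k$, plus the prior term. Take $f_0=f_1$ and $\mu=mn_0\lambda$. For $|v|=1$,
$$
\psi''(a^\top x)(a^\top v)^2=\int_0^1\!\!\int_0^1\mathbf 1\{\psi''(a^\top x)>s,\ (a^\top v)^2>t\}\,ds\,dt .
$$
Since $\psi''$ is unimodal, each of these sets of $a$ is a Boolean combination of four half-spaces. Such sets form a class of VC dimension $O(d)$.

By the uniform deviation bound for VC classes, with probability at least $1-\eta$ their empirical frequencies on all machines are within $C\sqrt{(d+\log(m/\eta))/n_0}$ of their probabilities. Integrating over $s$ and $t$ gives
$$
\delta/\mu\le C\lambda^{-1}\sqrt{(d+\log(m/\eta))/n_0}.
$$
Apply Corollary 3.1 with $x_{\rm in}=0$. ∎

## Appendix B. Technical lemmas

**Lemma B.1 (Stability).** *Let $\nabla u$ be $2L$-Lipschitz, with $\langle\nabla u(x)-\nabla u(x'),x-x'\rangle\ge-|x-x'|^2$. Let $h\le1/12$ and $\Delta\le1/(25L^2)$. Define $\Psi_u$ and $\Psi_u'$ from the states $(x_0,y_0,w_0)$ and $(x_0',y_0',w_0')$, and put*
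$$
v_0=(x_0-x_0',\ w_0-w_0'-x_0+x_0',\ y_0-y_0').
$$
*Fix $\mathbf x'$ and $\mathbf a$. Let $\mathbf x$ solve $\Psi_u(\mathbf x)=\Psi_u'(\mathbf x')+\mathbf a+\sigma\boldsymbol\zeta$, where $\boldsymbol\zeta$ is standard Gaussian. With probability at least $1-p$, and always if $\sigma=0$,*
$$
\|\mathbf x-\mathbf x'\|_\infty\le2|v_0|+3\sqrt h\,(|\mathbf a|+\sigma R).
$$

*Proof.* Put $e_i=x_i-x_i'$, $\omega_i=w_i-w_i'-e_i$, $\eta_i=y_i-y_i'$ and $v_i=(e_i,\omega_i,\eta_i)$. Let $H_i=\nabla u(x_i)-\nabla u(x_i')$ and $n_i=\sqrt{2\Delta}(a_i+\sigma\zeta_i)$. By (2.2),
$$
v_{i+1}=v_i+\Delta b_i+(n_i,-n_i,0),\qquad b_i=(\omega_i+\eta_i-H_i,\ -\omega_i-\eta_i,\ \omega_i+e_i).
$$
We have $|b_i|\le5L|v_i|$ and
$$
\langle v_i,b_i\rangle=\langle e_i,\omega_i\rangle-|\omega_i|^2+2\langle e_i,\eta_i\rangle-\langle e_i,H_i\rangle\le\tfrac94|v_i|^2 .
$$
Hence $|v_i+\Delta b_i|\le e^{3\Delta}|v_i|$. Since $\sum_i\sqrt\Delta|a_i|\le\sqrt h|\mathbf a|$ and $e^{3h}\le3/2$, the case $\sigma=0$ follows by summation.

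For $\sigma>0$, let $S=\sigma\sqrt{2hd}$ and $\phi(v)=\sqrt{|v|^2+S^2}$. The function $\phi$ is 1-Lipschitz, and its Hessian is at most $I/S$. Therefore
$$
\phi(v_{i+1})\le e^{3\Delta}\phi(v_i)+2\sqrt\Delta|a_i|+2\Delta\sigma^2d/S+Z_i,
$$
where $Z_i=\phi(v_{i+1})-\mathbb E[\phi(v_{i+1})\mid\zeta_0,\dots,\zeta_{i-1}]$.

By Gaussian concentration, $Z_i$ is conditionally sub-Gaussian with variance proxy $4\Delta\sigma^2$. By the maximal Azuma inequality, all partial sums of $e^{-3\Delta(i+1)}Z_i$ are at most $\sigma\sqrt{8h\ell}$ with probability at least $1-p$. On that event,
$$
\max_i|v_i|\le e^{3h}\big[|v_0|+2\sqrt h|\mathbf a|+\sigma\sqrt{8h}(\sqrt d+\sqrt\ell)\big].
$$
The claim follows from $R\ge2\sqrt{d+\ell}$. ∎

**Lemma B.2 (Broadcast).** *The server's output $\mathbf x$ has density $q_0$. The probability that some machine disagrees with it is at most*
$$
(m+1)p+\sum_{k=1}^m\mathbb P\Big(\log\frac{q_0}{q_k}(\mathbf x)>B^2+\ell\Big).
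$$

*Proof.* The points $(\mathbf x,t/q_0(\mathbf x))$ form a Poisson process of intensity $q_0(\mathbf x)\,d\mathbf x\,dt$. So the selected point has density $q_0$. Its ratio $t/q_0(\mathbf x)$ is standard exponential, and is at most $\ell$ with probability $1-p$.

If this holds and the log ratio is at most $B^2+\ell$, then the selected point lies in
$$
S_k=\{(\mathbf x,t):t\le\ell e^{B^2+\ell}q_k(\mathbf x)\}.
$$
Machine $k$ then recovers it unless another point of $S_k$ has the same label. Labels are independent of the locations, so this has probability at most $\ell e^{B^2+\ell}2^{-2B^2-6\ell}\le p$. ∎

**Lemma B.3 (Aggregate).** *If $|\mathbf r|\le B\sigma$ and $\max_{k\in[m]}|\mathbf u_k|\le\sigma/\sqrt p$, then Aggregate can be coupled with a draw from $\mathcal N(\mathbf r,\sigma^2I)$ so that, except with probability $CmM\ell p$, it outputs that draw and no number is clipped.*

*Proof.* Each transmitted number is clipped with probability at most $p$, by Chebyshev's inequality. Rounding changes each acceptance probability by at most $p$. It therefore suffices to treat exact arithmetic.

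Let $\boldsymbol\theta=\mathbf r/(\sigma\sqrt M)$, so that $|\boldsymbol\theta|^2\le1/(4\ell)$. Each candidate is accepted with probability at least $1/(2e)>1/6$. For a given $a$, all $6\ell$ candidates are rejected with probability at most $p$.

An accepted candidate has density proportional to that of $\mathcal N(\boldsymbol\theta,I)$ times $\min\{1,e^{1-\langle\boldsymbol\theta,\mathbf z\rangle}\}$. Its total variation distance from $\mathcal N(\boldsymbol\theta,I)$ is at most
$$
\mathbb P\big(\mathcal N(|\boldsymbol\theta|^2,|\boldsymbol\theta|^2)>1\big)\le e^{-9\ell/8}\le p .
$$
The $M$ selections are independent. Finally, $\sigma M^{-1/2}$ times a sum of $M$ independent $\mathcal N(\boldsymbol\theta,I)$ vectors has law $\mathcal N(\mathbf r,\sigma^2I)$. ∎

**Lemma B.4.** *Let $V$ be convex, with minimum $V(0)=0$, and let $Z$ have density proportional to $e^{-V}$.*

*(a) If $V$ is 1-strongly convex, then $\mathbb Ee^{|Z|^2/4}\le2^{d/2}$.*

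*(b) In general, $\mathbb Ee^{V(Z)/2}\le2^d$.*

*Proof.* For (a), the function $V(z)-|z|^2/2$ is convex with minimum at the origin, so it is nondecreasing along rays. Substitute $z=\sqrt2z'$ in $\int e^{|z|^2/4-V(z)}dz$. For (b), convexity gives $V(z)/2\ge V(z/2)$. Substitute $z=2z'$. ∎
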